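\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}\newcommand{\U}{\mathbb{U}}\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}\newcommand{\se}{\sqrt{\epsilon}}
\newcommand{\vb}{\overline{v}^{\beta}}\newcommand{\Hb}{\overline{\mathcal{H}}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1} (#2).}

\title{Singular Perturbation in Multiscale Stochastic Control Problems\\ with an Unobserved Fast Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting value of a reflected two-scale control problem in which only the slow variable is observed. The slow dispersion is invertible and depends on the slow variable alone. The fast variable is a phase on the circle, with coefficients that do not depend on the phase. It is driven by the Brownian motion of the slow variable and by an independent noise of relative size $\kappa_\eps$. If $\kappa_\eps\gg\eps^{1/4}$, the controller is asymptotically blind to the phase. If $\kappa_\eps\ll\eps^{1/4}$, and the control acts on the first harmonic of the drift in the direction of the shared noise, the controller can act as if the phase were visible, subject to a new state constraint. The constrained quantity is the precision to which the phase is known, measured on the scale $e^{-r/\se}$. When $\kappa_\eps=\eps^{\gamma}$ with $\gamma>1/4$, the constraint becomes instantaneous and yields an explicit effective Hamiltonian. Two examples show that these limits can differ from one another and from the fully observed limit.
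\end{abstract}

\noindent\textbf{Keywords:} Multiscale Stochastic Optimal Control, Partial Observation, Correlated Noise, Phase Locking, State Constraints, Neumann Boundary Condition.

\section{Introduction}

The asymptotic theory of two-scale stochastic control is well developed when the controller sees both variables. Alvarez and Bardi \cite{AB} treat it through viscosity solutions of the Hamilton--Jacobi--Bellman (HJB) equation. For an uncontrolled fast variable, the effective Hamiltonian is obtained by minimizing over the control and then averaging. Bardi and Cesaroni \cite{BC} show that it belongs to a control problem whose controls are functions of the fast variable. Kushner \cite{Kushner} and Borkar and Gaitsgory \cite{BG} reach effective problems by weak convergence of occupation measures.

With incomplete observation, much of the literature concerns filtering. Homogenized filters for the slow component are studied in \cite{Kushner,INPY,BNP}, the last of which allows correlation between the observation noise and the slow signal. On the control side, Eccles and Lee \cite{EL} recently studied a portfolio problem with fast and slow latent drift factors by passing to their filtered estimates.

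Our starting point is the work of Calixto, da Costa and Valle \cite{CCV}, in which the slow variable is reflected in a compact domain and the fast variable is periodic. One Brownian motion drives both variables, and the Markovian control proposed in their first example is a function of both. The drift and the cost are each a sum of a term without the control and a term without the fast variable. This decomposition makes the fast variable irrelevant to the effective optimal control.

We ask what happens when the decomposition is dropped and \emph{only the slow variable is observed}. Since the noise is shared, the slow path carries information about the increments of the fast variable. It does not reveal the initial position, however, and the noise can be extracted from it only by subtracting a drift that depends on the hidden position. To our knowledge, this problem has not been studied.

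We answer the question when the fast variable is a phase on the circle, with coefficients independent of the phase, and the slow dispersion is invertible and depends only on the slow variable. We assume that the control acts on the first harmonic of a component $g$ of the slow drift (hypothesis III below). Suppose that all the noise of the phase is shared and that its initial value is uniformly distributed. Then the limit is the fully observed effective problem with the additional pathwise constraint
\begin{equation}\label{eq:intro}
\int_0^t\int_{\T}(\partial_y g)\big(X(s),y,\mathsf{u}_s(y)\big)\,dy\,ds\geqslant0\qquad\text{for all }t\geqslant0,
\end{equation}
where $\mathsf u_s(y)$ is the action taken at time $s$ when the phase is $y$. Up to a factor $\eps^{-1/2}$, the inner integral is the rate at which the control contracts the uncertainty about the phase. Precision can be accumulated and later spent, but its balance cannot become negative. The constraint depends on the direction of the shared noise, including its sign, although the fully observed limit does not.

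Theorem \ref{tm:main} also allows prior information and an independent noise of relative size $\kappa_\eps$ in the phase. It identifies $\kappa_\eps\asymp\eps^{1/4}$ as the threshold for blindness. We do not treat that critical window itself, tori of higher dimension, or the degenerate slow diffusions allowed in \cite{CCV}.

Several of our tools are classical. Admissible controls are defined as in Fleming and Pardoux \cite{FP}, and the compactness argument follows \cite{Kushner,ENJ}. The mechanism by which the controller acquires the phase is Adler's injection locking \cite{Adler}; see \cite{ZL} for its use in the control of oscillator ensembles. The length count in Lemma \ref{lm:expansion} is in the spirit of the volume arguments behind data-rate theorems \cite{NE,TM}. Our contribution is to show that this count is the only obstruction, which determines the effective problem.

The paper proceeds as follows. Section~\S\ref{sec:multi} formulates the partially observed problem. Section~\S\ref{sec:eff} introduces the effective problems and their Hamiltonians. Section~\S\ref{sec:conv} states and proves the convergence theorem, and Section~\S\ref{sec:ex} contains two examples. Appendix~\ref{app} proves an equidistribution estimate on short time intervals.

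\section{Multiscale Stochastic Optimal Control with Slow Observation}\label{sec:multi}

As in \cite{CCV}, the slow variable lives in a compact set $\X=\{\phi\leqslant0\}\subset\R^d$, where $\phi\in \mathrm C_b^2(\R^d)$, $\partial\X=\{\phi=0\}$ and $\|D_x\phi\|=1$ on $\partial\X$. Let $\T=\R/\mathbb Z$. We identify functions on $\T$ with periodic functions on $\R$. For $0<\eps\leqslant1$, consider the system
\begin{subequations}\label{eq:system}
\begin{align}
dX(t)&=\mu_X\big(X(t),Y(t),u(t)\big)\,dt+\sigma_X\big(X(t)\big)\,dW(t)-D_x\phi\big(X(t)\big)\,dl(t),\\
dY(t)&=\frac1\eps\mu_Y\big(X(t)\big)\,dt+\frac1\se\Big(\big\langle\sigma_Y\big(X(t)\big),dW(t)\big\rangle+\kappa_\eps\,dB(t)\Big).
\end{align}
\end{subequations}
Here $W$ and $B$ are independent Brownian motions of dimensions $d$ and $1$. The process $l$ is continuous and non-decreasing, starts at $0$, and grows only when $X\in\partial\X$. We take $X(0)=x$ and $Y(0)=y_0+\delta_\eps U_0$, with $U_0$ uniform on $[-\frac12,\frac12]$. The numbers $y_0$ and $\kappa_\eps,\delta_\eps\in[0,1]$ are known. The case $\kappa_\eps=0$, $\delta_\eps=1$ is that of completely shared noise and unknown phase.

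We make the following hypotheses.
\begin{itemize}
\item[I] The control set $\U\subset\R^m$ is convex and compact. The $d\times d$ matrix $\sigma_X$ is Lipschitz on $\X$ and invertible at every point. The functions $\mu_X$, $\partial_y\mu_X$ and the running cost $L$ are continuous on $\X\times\T\times\U$, and $\mu_X$ is uniformly Lipschitz in $u$. The boundary cost $h$ is continuous on $\partial\X$.
\item[II] The functions $\mu_Y:\X\to\R$ and $\sigma_Y:\X\to\R^d\setminus\{0\}$ are continuous.
\end{itemize}
On the circle, if $\sigma_Y$ does not depend on $y$, hypothesis VI of \cite{CCV} reads $\partial_y\mu_Y\geqslant0$. By periodicity, it then forces $\mu_Y$ to be independent of $y$, as it is here. Define
\[
f:=\sigma_X^{-1}\mu_X,\qquad g:=\langle\sigma_Y,f\rangle,\qquad K:=\sup|\partial_yg|.
\]
Our last hypothesis excludes the additive decomposition of the drift.
\begin{itemize}
\item[III] For every $x\in\X$, the function $u\mapsto\int_\T g(x,y,u)e^{-2\pi iy}\,dy$ is not constant.
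\end{itemize}

To define controls that depend only on the observation, we use a reference measure. An \emph{observation system} is a stochastic basis $(\Omega,\mathcal G,(\mathcal G_t),\QQ)$, satisfying the usual conditions, with a $d$-dimensional $(\mathcal G_t)$-Brownian motion $Z$. On it, $(X,l)$ is the unique strong solution \cite{LS} of
\begin{equation}\label{eq:Xref}
dX=\sigma_X(X)\,dZ-D_x\phi(X)\,dl,\qquad X(0)=x.
\end{equation}
The process $X$ spends zero time on $\partial\X$, so $dZ=\mathbf 1_{\{\phi(X)<0\}}\sigma_X^{-1}(X)\,dX$. Observing $X$ is therefore the same as observing $Z$.

\begin{definition}[Admissible Control]
An admissible control is an observation system together with a $(\mathcal G_t)$-progressive $\U$-valued process $u$.
\end{definition}

Given such a control, take the product with a space carrying independent $U_0$ and $B$, and keep the notation $\QQ$. Let $(\mathcal F_t)$ be the augmented filtration generated by $(\mathcal G_t)$, $U_0$ and $B$. Define $Y$ by
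\begin{equation}\label{eq:Yref}
dY=d\Xi-\frac1\se g(X,Y,u)\,dt+\frac{\kappa_\eps}\se\,dB,\qquad
d\Xi:=\frac1\eps\mu_Y(X)\,dt+\frac1\se\langle\sigma_Y(X),dZ\rangle.
\end{equation}
Path by path, this is a Lipschitz ordinary differential equation for $Y-\Xi-\kappa_\eps B/\se$. Let $\Lambda:=\mathcal E\big(\int\langle f(X,Y,u),dZ\rangle\big)$, where $\mathcal E$ is the stochastic exponential. Under $\PP:=\Lambda(T)\QQ$, the process $W:=Z-\int f(X,Y,u)\,dt$ is a Brownian motion on $[0,T]$ and \eqref{eq:system} holds. This is the wide-sense formulation of \cite{FP}: the controller may use the past of $X$ and its own randomization, but has no other access to $U_0$ or $B$.

For $\beta>0$, the cost and the Multiscale Optimal Value Function are
\begin{equation}\label{eq:cost}
J^{\beta,\eps}_x(u):=\E^{\QQ}\int_0^{\infty}e^{-\beta t}\Lambda(t)\Big(L(X,Y,u)\,dt+h(X)\,dl\Big),\qquad
v^{\beta,\eps}(x):=\inf_uJ_x^{\beta,\eps}(u).
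\end{equation}
The part of this cost incurred on $[0,T]$ equals $\E^\PP\int_0^Te^{-\beta t}(L\,dt+h\,dl)$.

\begin{lemma}[Uniform estimates]\label{lm:basic}
Assume I. Let $\mathsf f$ be progressive with $\|\mathsf f\|\leqslant\sup\|f\|$, and let $\PP=\mathcal E\big(\int\langle\mathsf f,dZ\rangle\big)(T)\,\QQ$. With $C$ independent of $\mathsf f$ and $T$,
\[
\E^\QQ\big[(d\PP/d\QQ)^2\big]\leqslant e^{CT},\qquad
\E^\PP|l(t)-l(s)|^2\leqslant C\quad\text{for }s\leqslant t\leqslant(s+1)\wedge T.
\]
\end{lemma}
\begin{proof}
The first bound follows from $\mathcal E(M)^2=\mathcal E(2M)e^{\langle M\rangle}$. For the second, apply It\^o's formula to $\phi(X)$. The reflection contributes $-dl$, and all other integrands are bounded.
\end{proof}

We will use two consequences. On a fixed horizon, events whose $\QQ$-probability tends to $0$ also have $\PP$-probability tending to $0$. Moreover, stopping the cost at time $T$ changes it by at most $Ce^{-\beta T}$, uniformly in $\eps$ and in the control.

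\section{Effective Stochastic Optimal Control}\label{sec:eff}

Let $\mathcal P$ be the set of probability measures on $\T\times\U$ whose first marginal is Lebesgue measure. It is convex and weakly compact. For a function $\psi(x,y,u)$ and $\nu\in\mathcal P$, write $\psi(x,\nu):=\int\psi(x,y,u)\,\nu(dy,du)$.

A \emph{profile} is a Lipschitz map $\mathsf u:\T\to\U$, identified with $dy\,\delta_{\mathsf u(y)}(du)\in\mathcal P$. Profiles are dense in $\mathcal P$. Indeed, cut $\T$ into short arcs and subdivide each arc in proportion to the weights that $\nu$ gives to the cells of a fine partition of $\U$. This approximates $\nu$ by a step function, which can be mollified because $\U$ is convex.

An \emph{effective control} is an observation system together with a $(\mathcal G_t)$-progressive $\mathcal P$-valued process $\nu$. Its cost $\overline J^\beta_x(\nu)$ is given by \eqref{eq:cost}, with $f(X,Y,u)$ and $L(X,Y,u)$ replaced by $f(X,\nu)$ and $L(X,\nu)$. After the change of measure, the effective dynamics are
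\[
dX=\mu_X(X,\nu)\,dt+\sigma_X(X)\,dW-D_x\phi(X)\,dl.
\]

\subsection{The Locking Rate}

Suppose that the controller applies $\nu$ according to an estimate of the phase that is wrong by $\theta$. We will see that, in time units of $\se$, the error follows $\dot\theta=-F(x,\nu,\theta)$, where
\[
F(x,\nu,\theta):=\int\big[g(x,y+\theta,u)-g(x,y,u)\big]\,\nu(dy,du).
\]
We call $\lambda(x,\nu):=\partial_\theta F(x,\nu,0)=\int\partial_yg(x,y,u)\,\nu(dy,du)$ the \emph{locking rate}.

\begin{definition}[Effective Optimal Value Functions]
For an effective control, let $R(t):=\int_0^t\lambda(X(s),\nu(s))\,ds$. Given $r_0,r_1\in[0,\infty]$, let $\vb_{r_0,r_1}(x)$ be the infimum of $\overline J^\beta_x$ over the effective controls such that, almost surely,
\begin{equation}\label{eq:constraint}
R(t)\geqslant-r_0\quad\text{and}\quad R(t)-R(s)\geqslant-r_1\qquad\text{for all }0\leqslant s\leqslant t.
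\end{equation}
An effective control is \emph{blind} if $\nu(t)$ is a product measure for almost every $(t,\omega)$. Let $\vb_{\rm blind}(x)$ be the infimum of $\overline J_x^\beta$ over blind controls.
\end{definition}

Blind controls have $R\equiv0$, so
\[
\vb_{\infty,\infty}\leqslant\vb_{r_0,r_1}\leqslant\vb_{0,0}\leqslant\vb_{\rm blind}.
\]
The first function is the unconstrained value, corresponding to full observation. Condition \eqref{eq:constraint} is a state constraint on one additional variable, the \emph{precision}. This variable starts at $r_0\wedge r_1$, moves with velocity $\lambda$, is capped at $r_1$, and must remain non-negative.

\begin{lemma}[Locking profiles]\label{lm:lock}
Assume I, II and III.
\begin{itemize}
\item[(a)] There are $a>0$ and a Borel map $\nu^*:\X\to\mathcal P$ with $\lambda(x,\nu^*(x))\geqslant a$ for all $x$.
\item[(b)] For each $\rho\in(0,1)$ there are Borel maps $x\mapsto\mathsf w_x$ and $x\mapsto S_x>0$, with finitely many values, where $\mathsf w_x$ is a profile, such that the following holds. At time $S_x$, the flow of $\dot\theta=-F(x,\mathsf w_x,\theta)$ maps an arc of length $1-\rho$ into $(-\rho/8,\rho/8)\subset\T$.
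\end{itemize}
\end{lemma}
\begin{proof}
Fix $x$. By III there are $u_1,u_2$ such that the first harmonic of $g(x,\cdot,u_1)-g(x,\cdot,u_2)$ is $A\sin2\pi(y-y_1)$ with $A>0$. Let $\nu$ give conditional weight $\frac12(1+\cos2\pi(y-y_1))$ to $u_1$ and the remaining weight to $u_2$. Orthogonality of harmonics gives
\[
F(x,\nu,\theta)=\tfrac A4\sin2\pi\theta.
\]
The map $(x,\nu)\mapsto F(x,\nu,\cdot)$ is continuous into $\mathrm C^1(\T)$. Hence, for a profile $\mathsf w$ close to $\nu$, the function $F(x,\mathsf w,\cdot)$ has exactly two zeros, both simple. One of them is $0$, and $\lambda(x,\mathsf w)>0$. Any closed arc avoiding the other zero is attracted uniformly to $0$. This gives the required profile, time and arc at the point $x$. The same choices work in a neighborhood of $x$, and a finite cover of $\X$ proves both statements.
\end{proof}

\subsection{Effective Hamiltonians}

If $r_1=0$, then \eqref{eq:constraint} says that $\lambda(X(t),\nu(t))\geqslant0$ for almost every $t$, and no additional variable is needed. Put $\mathfrak H(x,y,u;p):=\langle\mu_X(x,y,u),p\rangle+L(x,y,u)$ and
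\begin{align*}
\Hb_{\rm full}(x,p)&:=\int_\T\min_{u\in\U}\mathfrak H\,dy,\qquad\qquad
\Hb_{\rm blind}(x,p):=\min_{u\in\U}\int_\T\mathfrak H\,dy,\\
\Hb_{\rm lock}(x,p)&:=\sup_{\varrho\geqslant0}\int_\T\min_{u\in\U}\big\{\mathfrak H(x,y,u;p)-\varrho\,\partial_yg(x,y,u)\big\}\,dy.
\end{align*}

\begin{theorem}[Effective values as solutions of HJB equations]\label{tm:hjb}
Assume I, II and III. Suppose also that, for some $\alpha\in(0,1)$, we have $\phi\in\mathrm C^{2,\alpha}$ and $h\in\mathrm C^{1,\alpha}$, and that $\mu_X$, $L$ and $\partial_yg$ are uniformly $\alpha$-H\"older in $x$. Then $\vb_{\infty,\infty}$, $\vb_{r_0,0}$ and $\vb_{\rm blind}$ are the unique solutions in $\mathrm C^2(\X)$ of
\begin{equation}\label{eq:hjb}
\beta w-\tfrac12\mathrm{Tr}\big(\sigma_X\sigma_X^\top D^2_xw\big)-\Hb(x,D_xw)=0\ \text{ in }\X,\qquad\langle D_xw,D_x\phi\rangle=h\ \text{ on }\partial\X,
\end{equation}
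with $\Hb=\Hb_{\rm full}$, $\Hb_{\rm lock}$ and $\Hb_{\rm blind}$, respectively.
\end{theorem}
\begin{proof}
Each Hamiltonian is the minimum of $\mathfrak H(x,\nu;p)$ over a compact set of measures. These sets are, respectively, $\mathcal P$, $\{\nu:\lambda(x,\nu)\geqslant0\}$ and the product measures; for $\Hb_{\rm lock}$ this is the minimax theorem. Thus each is Lipschitz in $p$. By Lemma \ref{lm:lock}(a), the supremum defining $\Hb_{\rm lock}$ may be restricted to $\varrho\leqslant C(1+\|p\|)$. So each is $\alpha$-H\"older in $x$ with constant $C(1+\|p\|)$.

Multiply $\Hb$ and $h$ by a parameter in $[0,1]$. The barriers $\pm(C_1\phi+C_2)$ bound the solutions uniformly. Since $\|\Hb(\cdot,D_xw)\|_{\mathrm C^{\alpha}}\leqslant C(1+\|w\|_{\mathrm C^{1,\alpha}})$, Schauder estimates and interpolation bound them in $\mathrm C^{2,\alpha}$. The Leray--Schauder theorem gives a solution of \eqref{eq:hjb}; see \cite[Section 6.7 and Theorem 11.3]{GT}.

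For any $\mathrm C^2$ solution $w$, It\^o's formula gives
\[
\overline J_x^\beta(\nu)=w(x)+\E^\QQ\int_0^\infty e^{-\beta t}\Lambda(t)\Big(\mathfrak H\big(X,\nu;D_xw(X)\big)-\Hb\big(X,D_xw(X)\big)\Big)\,dt.
\]
The integrand is non-negative on the corresponding class of controls, and it vanishes for a Borel minimizing feedback. This identifies $w$ with the value function.
\end{proof}

\section{Convergence of the Multiscale Value to the Effective Value}\label{sec:conv}

We need three lemmas, all under hypotheses I and II. Fix a horizon $T$. The first lemma says that the phase is equidistributed even on intervals of length $\se$.

\begin{lemma}[Equidistribution -- Appendix \ref{app}]\label{lm:equi}
For each $\eps$, let $\Gamma$ be an adapted process with $d\Gamma=d\Xi+\eps^{-1/2}(c(t)\,dt+\kappa\,dB)$, where $|c|\leqslant\sup|g|$ and $\kappa\in[0,1]$. The observation system, $c$ and $\kappa$ may depend on $\eps$, and $\Gamma$ may jump at multiples of $\eps^{3/4}$. For every $\psi\in\mathrm C(\X\times\T\times\T)$ there are random variables $\eta_\eps$, tending to $0$ in $\QQ$-probability, such that
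\[
\bigg|\int_s^t\Big(\psi\big(X(\tau),\Gamma(\tau),\theta\big)-\int_\T\psi\big(X(\tau),y,\theta\big)\,dy\Big)d\tau\bigg|\leqslant\eta_\eps\,(t-s+\se)
\]
for all $0\leqslant s\leqslant t\leqslant T$ and $\theta\in\T$.
\end{lemma}

The second lemma is the source of the constraint.

\begin{lemma}[Bound on the expansion of the phase]\label{lm:expansion}
For an admissible control, let $R^\eps(t):=\int_0^t\partial_yg(X,Y,u)\,ds$. There is $C$, depending only on $K$, such that
\[
\E^\QQ e^{-R^\eps(t)/\se}\leqslant\frac1{\delta_\eps}\quad(t\geqslant0),\qquad
\E^\QQ e^{-(R^\eps(t)-R^\eps(s))/\se}\leqslant\frac C{\kappa_\eps}\quad(t\geqslant s\geqslant\eps).
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal G$. Then $X$, $u$ and $\Xi$ are deterministic, while the law of $(U_0,B)$ is unchanged. Equation \eqref{eq:Yref} defines a $\mathrm C^1$ map $\Psi:Y(s)\mapsto Y(t)$, which depends only on the increments of $B$ after $s$. It satisfies
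\[
\Psi(y+1)=\Psi(y)+1,\qquad\Psi'>0,\qquad\Psi'\big(Y(s)\big)=e^{-(R^\eps(t)-R^\eps(s))/\se}.
\]
In particular $\int_\T\Psi'=1$. Since $Y(s)$ is independent of $\Psi$, the expectation of $\Psi'(Y(s))$ is at most the supremum of the density of $Y(s)$ on $\T$. For $s=0$ this is $1/\delta_\eps$.

Let $s\geqslant\eps$ and $\kappa_\eps>0$. On $[s-\eps,s]$, write $B(\tau)-B(s-\eps)$ as a Brownian bridge plus $(\tau-s+\eps)\zeta/\se$, where $\zeta$ is an independent standard Gaussian variable. Given the bridge and $Y(s-\eps)$, the value $Y(s)$ is a function of $\zeta$, and
\[
\frac{\partial Y(s)}{\partial\zeta}=\frac{\kappa_\eps}\eps\int_{s-\eps}^se^{-(R^\eps(s)-R^\eps(\tau))/\se}\,d\tau\in\big[\kappa_\eps e^{-K},\kappa_\eps e^K\big].
\]
The values of $\zeta$ that give the same point of $\T$ are therefore at least $e^{-K}$ apart. The sum of the Gaussian density over such a set is bounded in terms of $K$. Hence the density of $Y(s)$ on $\T$ is at most $C/\kappa_\eps$.
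\end{proof}

Let $\mathcal M$ be the compact space of measures on $[0,T]\times\T\times\U$ with time marginal $dt$. We write $\mathrm d$ for the bounded Lipschitz distance, both on $\mathcal M$ and on $\mathcal P$. An admissible control has the occupation measure $\mathsf m^\eps:=dt\,\delta_{(Y(t),u(t))}\in\mathcal M$.

\begin{lemma}[Convergence of costs]\label{lm:cost}
Let $\nu$ be an effective control, and let $u^\eps$ be admissible controls on the same observation system. If $\mathsf m^\eps\to dt\,\nu(t)$ in $\QQ$-probability, then the cost of $u^\eps$ on $[0,T]$ converges to the cost of $\nu$ on $[0,T]$.
\end{lemma}
\begin{proof}
Put $f^\eps=f(X,Y,u^\eps)$ and $\overline f=f(X,\nu)$, and let $\PP^\eps$ and $\overline\PP$ be the associated measures on $\mathcal F_T$. Then $\overline W=Z-\int\overline f\,dt$ is a $\overline\PP$-Brownian motion. The density $D^\eps:=d\PP^\eps/d\overline\PP$ equals $\mathcal E\big(\int\langle f^\eps-\overline f,d\overline W\rangle\big)(T)$, so it is bounded in $\mathrm L^2(\overline\PP)$.

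Let $\mathcal K:=\int_0^Te^{-\beta t}(L(X,\nu)\,dt+h(X)\,dl)\in\mathrm L^2(\overline\PP)$. The random cost of $u^\eps$ differs from $\mathcal K$ by a bounded quantity that tends to $0$ in probability. It therefore suffices to compare the two expectations of $\mathcal K$.

By the Kunita--Watanabe decomposition, the martingale $\E^{\overline\PP}[\mathcal K\mid\mathcal F_t]$ has covariation $\int\zeta\,dt$ with $\overline W$, where $\zeta\in\mathrm L^2(dt\otimes\overline\PP)$. Integration by parts against the density process gives
\[
\E^{\PP^\eps}\mathcal K-\E^{\overline\PP}\mathcal K=\E^{\overline\PP}\bigg[D^\eps\int_0^T\langle\zeta,f^\eps-\overline f\rangle\,dt\bigg].
\]
Along any subsequence on which $\mathsf m^\eps$ converges almost surely, $f^\eps-\overline f\to0$ weakly in $\mathrm L^2(0,T)$ almost surely. The inner integral is dominated by $C\int_0^T\|\zeta\|\,dt$, so it tends to $0$ in $\mathrm L^2(\overline\PP)$. The Cauchy--Schwarz inequality concludes the proof.
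\end{proof}

\begin{theorem}[Convergence of $v^{\beta,\eps}$]\label{tm:main}
Assume I and II, and let $x\in\X$.
\begin{itemize}
\item[(a)] If $\kappa_\eps\eps^{-1/4}\to\infty$, then $v^{\beta,\eps}(x)\to\vb_{\rm blind}(x)$.
\item[(b)] Assume also III. Suppose that $\kappa_\eps\eps^{-1/4}\to0$ and that, with $\log(1/0)=\infty$,
\[
\se\log(1/\delta_\eps)\to r_0\in[0,\infty],\qquad\se\log(1/\kappa_\eps)\to r_1\in[0,\infty].
\]
Then $v^{\beta,\eps}(x)\to\vb_{r_0,r_1}(x)$.
\end{itemize}
\end{theorem}

For completely shared noise and unknown phase, the limit is $\vb_{0,\infty}$. This is the constraint \eqref{eq:intro}, written for relaxed controls. For $\kappa_\eps=\eps^\gamma$ with $\gamma>1/4$, the limit is $\vb_{0,0}$, whose Hamiltonian is $\Hb_{\rm lock}$.

The lower bounds follow from compactness, together with Lemma \ref{lm:expansion} or a decorrelation estimate. For the upper bound in (b), the controller runs a copy $\widehat Y$ of the fast equation, driven by the observed process $Z$. It first forces the true phase to lock onto this copy, and then uses the copy in place of the phase. The constraint \eqref{eq:constraint} keeps the lock from being lost.

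\begin{proof}
An effective control on $[0,T]$ can be continued by a constant blind control, after extending $Z$ by independent increments. This preserves both \eqref{eq:constraint} and blindness. By Lemma \ref{lm:basic}, it therefore suffices to prove the theorem with all costs stopped at a fixed time $T$.

\step{1}{Limit points are effective controls}
Take admissible controls along a sequence $\eps\to0$, with associated measures $\PP^\eps$. The $\QQ$-law $\mathsf q$ of $(Z,X,l)$ on $[0,T]$ does not depend on $\eps$, and the $\PP^\eps$-laws have densities bounded in $\mathrm L^2(\mathsf q)$. Hence the $\PP^\eps$-laws of $(Z,X,l,\mathsf m^\eps)$ are tight. Let $\PP$ be a subsequential limit, on the canonical space with variables $(Z,X,l,\mathsf m)$. Its $(Z,X,l)$-marginal is absolutely continuous with respect to $\mathsf q$.

Write $\mathsf m=dt\,\nu(t)$, with $\nu$ progressive for the filtration generated by the restrictions of the canonical variables to $[0,t]$. Lemma \ref{lm:equi} for $\Gamma=Y$, together with Lemma \ref{lm:basic}, shows that $\int_0^t\int e^{2\pi iky}\,d\nu(s)\,ds=0$ for all $t$ and all integers $k\neq0$. Thus we may take $\nu(t)\in\mathcal P$.

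The process $W=Z-\int f(X,\nu)\,dt$ is a continuous functional of the canonical variables. Under each $\PP^\eps$ it is a Brownian motion whose increments after time $s$ are independent of the restrictions to $[0,s]$. These properties pass to $\PP$. By Girsanov's theorem, $Z$ is a Brownian motion under the equivalent measure $\mathcal E\big(-\int\langle f(X,\nu),dW\rangle\big)(T)\,\PP$. By absolute continuity with respect to $\mathsf q$, the pair $(X,l)$ is the strong solution of \eqref{eq:Xref}. We have thus obtained an effective control whose associated measure is $\PP$.

Extend $h$ continuously to $\X$. The random cost is then a continuous functional on the set where $l$ is non-decreasing, and it is uniformly integrable by Lemma \ref{lm:basic}. So the costs converge, along the subsequence, to the cost of $\nu$.

\step{2}{Lower bounds}
In case (b), let $0<s\leqslant t\leqslant T$ and $b>r_1$. Lemma \ref{lm:expansion} and Markov's inequality give
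\[
\QQ\big(R^\eps(t)-R^\eps(s)<-b\big)\leqslant C\kappa_\eps^{-1}e^{-b/\se}\longrightarrow0.
\]
The $\PP^\eps$-probability also tends to $0$. Since $R(t)$ is a continuous functional of $(X,\mathsf m)$, we get $\PP(R(t)-R(s)<-b)=0$. In the same way, $\PP(R(t)<-b)=0$ for $b>r_0$. Continuity of $R$ in time now gives \eqref{eq:constraint}.

In case (a), put $\varkappa=\kappa_\eps\eps^{-1/4}\to\infty$ and $\tau_\eps=\se/\varkappa$. By \eqref{eq:Yref}, for $s\geqslant\tau_\eps$,
\[
Y(s)=Y(s-\tau_\eps)+\Xi(s)-\Xi(s-\tau_\eps)+\frac{\kappa_\eps}\se\big(B(s)-B(s-\tau_\eps)\big)+O(1/\varkappa).
\]
The Gaussian term has variance $\varkappa$ and is independent of $\mathcal G\vee\mathcal F_{s-\tau_\eps}$. Therefore, for $k\neq0$,
\[
\Big|\E^\QQ\big[e^{2\pi ikY(s)}\,\big|\,\mathcal G\vee\mathcal F_{s-\tau_\eps}\big]\Big|\leqslant e^{-2\pi^2\varkappa}+C|k|/\varkappa.
\]
The whole path of $u$ is $\mathcal G$-measurable. For $\psi\in\mathrm C(\U)$, expanding the square gives
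\[
\E^\QQ\bigg|\int_0^te^{2\pi ikY(s)}\psi\big(u(s)\big)\,ds\bigg|^2\leqslant\|\psi\|_\infty^2\Big(2T\tau_\eps+T^2\big(e^{-2\pi^2\varkappa}+C|k|/\varkappa\big)\Big)\longrightarrow0.
\]
Hence $\int e^{2\pi iky}\psi(u)\,d\nu(t)=0$ for almost every $(t,\omega)$, and $\nu$ is blind. Applying Step 1 to nearly optimal controls proves both lower bounds.

\step{3}{Upper bound by blind controls}
Let $\nu(t)=dy\otimes m(t)$. Take a fine time grid and a fine finite partition of $\U$. On each grid interval after the first, let $u$ spend at one point of each cell the time that $m$ allotted to that cell during the preceding interval. This defines an admissible control, independent of $\eps$ and with a bounded number of jumps. The measure $dt\,dy\,\delta_{u(t)}$ is as close to $dt\,\nu(t)$ as we wish.

By Lemma \ref{lm:equi}, $\mathsf m^\eps\to dt\,dy\,\delta_{u(t)}$ in probability. A diagonal argument and Lemma \ref{lm:cost} give $\limsup v^{\beta,\eps}(x)\leqslant\vb_{\rm blind}(x)$. This proves (a).

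\step{4}{A schedule of profiles with a margin}
From now on we are in case (b) and work under $\QQ$. Fix an effective control $\nu$ satisfying \eqref{eq:constraint}. Enlarge $\mathcal G_0$ by a sequence of independent uniform variables on $\T$, independent of everything else. Given $\varsigma\in(0,1)$, we will construct admissible controls such that
\begin{equation}\label{eq:goal}
\limsup_{\eps\to0}\E^\QQ\,\mathrm d\big(\mathsf m^\eps,dt\,\nu(t)\big)\leqslant C_T\,\varsigma,
\end{equation}
with $C_T$ depending only on $T$. A diagonal argument and Lemma \ref{lm:cost} will then complete the proof.

Take $a$ and $\nu^*$ from Lemma \ref{lm:lock}, and set
\[
c:=\varsigma a/2,\qquad r_i':=(1-\varsigma)(r_i\wedge KT)\quad(i=0,1),\qquad r':=r_0'\wedge r_1'.
\]
Note that $r_i'<r_i$ unless $r_i=0$. By compactness of $\mathcal P$, there is a Borel map $\Pi$ from $\mathcal P$ into a finite set of profiles such that
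\[
\mathrm d(\Pi\pi,\pi)\leqslant\varsigma,\qquad\sup_{z\in\X}|\lambda(z,\Pi\pi)-\lambda(z,\pi)|\leqslant c/2\qquad\text{for all }\pi\in\mathcal P.
\]
Choose $\Delta\leqslant\varsigma$, with $T/\Delta$ an integer, so small that the event
\[
\Omega_\Delta:=\Big\{|\lambda(X(t),\pi)-\lambda(X(s),\pi)|\leqslant c/2\ \text{ for all }\pi\in\mathcal P\text{ and }s,t\leqslant T\text{ with }|t-s|\leqslant2\Delta\Big\}
\]
has probability at least $1-\varsigma$. Let $t_j=j\Delta$. Define $\mathsf u_t:=\Pi\nu^*(x)$ on $[0,t_1)$ and, for $j\geqslant1$,
\[
\mathsf u_t:=\Pi\bigg(\frac{1-\varsigma}\Delta\int_{t_{j-1}}^{t_j}\nu(s)\,ds+\varsigma\,\nu^*\big(X(t_j)\big)\bigg),\qquad t\in[t_j,t_{j+1}).
\]
This schedule is adapted, does not depend on $\eps$, and satisfies
\begin{equation}\label{eq:schedule}
\mathrm d\big(dt\,\mathsf u_t,dt\,\nu(t)\big)\leqslant C_T\,\varsigma.
\end{equation}

Let $\widetilde R$ be piecewise linear with $\widetilde R(0)=0$ and $\widetilde R(t_{j+1})=R(t_j)$. On $\Omega_\Delta$ we have $\lambda(X(t),\mathsf u_t)\geqslant(1-\varsigma)\widetilde R'(t)+c$ for almost every $t$. The function $\widetilde R$ vanishes on $[0,\Delta]$ and is $K$-Lipschitz. It also satisfies \eqref{eq:constraint}, because its minimum and its largest decrease are attained at grid points. Consequently, on $\Omega_\Delta$,
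\begin{equation}\label{eq:margin}
\int_s^t\lambda\big(X(\tau),\mathsf u_\tau\big)\,d\tau\geqslant c(t-s)-r_1'\qquad(0\leqslant s\leqslant t\leqslant T),
\end{equation}
and $r_1'$ may be replaced by $r'$ when $s\leqslant\Delta$.

\step{5}{The controller}
Choose $\rho\in(0,\varsigma]$ such that $|\partial_yg(z,y+\theta,u)-\partial_yg(z,y,u)|\leqslant c/4$ for all $(z,y,u)$ and $|\theta|\leqslant\rho$. Take the maps $\mathsf w$ and $S$ of Lemma \ref{lm:lock}(b) for this $\rho$.

We divide $[0,T]$ into \emph{cycles}. If $r_1>0$, there is a single cycle. If $r_1=0$, the cycles have length $P_\eps$, a multiple of $\eps^{3/4}$ such that
\[
P_\eps\to0,\qquad P_\eps/\se\to\infty,\qquad\kappa_\eps^2P_\eps/\eps\to0.
\]
This choice is possible because $\kappa_\eps^2/\se\to0$. An incomplete last cycle has vanishing length and may be ignored. Put $\xi:=\kappa_\eps B/\se$, and let $N$ be the oscillation of $\xi$ on a cycle. Its law is the same for all cycles, and
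\begin{equation}\label{eq:noise}
e^{r_1'/\se}N\to0\quad\text{in probability}.
\end{equation}
For $r_1=0$ this follows from the choice of $P_\eps$, and for $r_1>0$ it follows from $r_1'<r_1$.

Within each cycle, the controller solves
\begin{equation}\label{eq:observer}
d\widehat Y=d\Xi-\frac1\se g(X,\widehat Y,u)\,dt
\end{equation}
and chooses $u$ as follows.
\begin{itemize}
\item If $r_0\wedge r_1>0$, it takes $\widehat Y(0)=y_0$ and $u(t)=\mathsf u_t(\widehat Y(t))$. We put $s_1:=0$.
\item If $r_0\wedge r_1=0$, it resets $\widehat Y$ to a new uniform variable at the start $s_0$ of each cycle. Let $z:=X(s_0)$ and $s_1:=s_0+S_z\se$. It takes $u=\mathsf w_z(\widehat Y)$ on $[s_0,s_1)$, and $u(t)=\mathsf u_t(\widehat Y(t))$ on the rest of the cycle.
\end{itemize}
Profiles are Lipschitz, so \eqref{eq:observer} has a unique solution path by path. Neither $U_0$ nor $B$ is used, so $u$ is admissible. Within a cycle, the error $\Theta:=Y-\widehat Y$ satisfies
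\begin{equation}\label{eq:error}
d\Theta=-\frac1\se G(t,\Theta)\,dt+d\xi,\qquad G(t,\theta):=g(X,\widehat Y+\theta,u)-g(X,\widehat Y,u).
\end{equation}
Apply Lemma \ref{lm:equi} to $\Gamma=\widehat Y$ and to the functions $\partial_yg(\cdot,y,\mathsf u(y))$ and $g(\cdot,y+\theta,\mathsf u(y))-g(\cdot,y,\mathsf u(y))$, for the finitely many profiles $\mathsf u$ in use. Let $\eta_\eps$ be the largest of the resulting variables.

\step{6}{Acquiring the phase}
Suppose that $r_0\wedge r_1=0$, and fix a cycle. The reset makes $\Theta(s_0)$ uniform on $\T$ and independent of $z$. Let $\overline\Theta$ solve $\overline\Theta'=-\eps^{-1/2}F(z,\mathsf w_z,\overline\Theta)$ with $\overline\Theta(s_0)=\Theta(s_0)$. By Lemma \ref{lm:lock}(b), $\mathrm{dist}(\overline\Theta(s_1),\mathbb Z)<\rho/8$ with probability at least $1-\rho$.

Since $G(t,\cdot)$ is $K$-Lipschitz, Gronwall's inequality gives
\[
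|\Theta(s_1)-\overline\Theta(s_1)|\leqslant e^{KS_z}\bigg(N+\sup_{s_0\leqslant t\leqslant s_1}\frac1\se\Big|\int_{s_0}^t\big[G(\tau,\overline\Theta)-F(z,\mathsf w_z,\overline\Theta)\big]\,d\tau\Big|\bigg).
\]
To bound the supremum, cut $[s_0,t]$ into $M$ equal intervals. On each of them $\overline\Theta$ varies by at most $CS_z/M$. Freezing it there and using Lemma \ref{lm:equi}, we obtain the bound
\[
CS_z^2/M+\eta_\eps(S_z+M)+S_z\sup_{s_0\leqslant\tau\leqslant s_1}\big\|F(X(\tau),\mathsf w_z,\cdot)-F(z,\mathsf w_z,\cdot)\big\|_\infty.
\]
The last term tends to $0$, uniformly over cycles, by uniform continuity of $X$ on $[0,T]$. Letting $\eps\to0$ and then $M\to\infty$, we conclude that $\mathrm{dist}(\Theta(s_1),\mathbb Z)\leqslant\rho/4$ with probability at least $1-\rho-o(1)$, uniformly over cycles.

Here $r'=0$. After subtracting an integer from $\Theta$, which does not affect \eqref{eq:error}, we therefore have with that probability
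\begin{equation}\label{eq:start}
e^{r'/\se}\,|\Theta(s_1)|\leqslant\rho/4.
\end{equation}
If instead $r_0\wedge r_1>0$, then \eqref{eq:start} holds surely for small $\eps$, because $|\Theta(0)|\leqslant\delta_\eps$ and $r'<r_0$.

\step{7}{Keeping the phase}
Fix a cycle. Work on the part of $\Omega_\Delta$ where \eqref{eq:start} holds, $\eta_\eps\leqslant c/4$ and $\eta_\eps T/\Delta\leqslant\log2$. Write
\[
G\big(t,\Theta(t)\big)=A(t)\,\Theta(t),\qquad A:=\int_0^1\partial_yg(X,\widehat Y+\vartheta\Theta,u)\,d\vartheta.
\]
Let $t\geqslant s_1$ be a time in the cycle such that $|\Theta|\leqslant\rho$ on $[s_1,t]$. On this interval, $|A|\leqslant K$ and $A\geqslant\partial_yg(X,\widehat Y,u)-c/4$. Apply Lemma \ref{lm:equi} on each of the at most $T/\Delta$ intervals on which the schedule is constant, and then apply \eqref{eq:margin}. This yields
\[
\Phi(s,t):=\exp\Big(-\frac1\se\int_s^tA\,d\tau\Big)\leqslant2\exp\Big(\frac{r_1'-c(t-s)/2}\se\Big),\qquad s_1\leqslant s\leqslant t.
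\]
For small $\eps$ we also have $\Phi(s_1,t)\leqslant2e^{r'/\se}$, since either $s_1\leqslant\Delta$ or $r_1'=r'=0$. Variation of constants in \eqref{eq:error}, followed by integration by parts, gives the pathwise identity
\[
\Theta(t)=\Phi(s_1,t)\big(\Theta(s_1)+\xi(t)-\xi(s_1)\big)+\frac1\se\int_{s_1}^tA(s)\,\Phi(s,t)\big(\xi(t)-\xi(s)\big)\,ds.
\]
Hence
\[
|\Theta(t)|\leqslant\frac\rho2+\Big(2+\frac{4K}c\Big)e^{r_1'/\se}N.
\]
By \eqref{eq:noise}, the right side is smaller than $\rho$ outside an event of vanishing probability. In that case, by continuity, $|\Theta|$ never reaches $\rho$. We have shown that $|\Theta|<\rho$ from $s_1$ to the end of the cycle with probability at least $1-\varsigma-\rho-o(1)$, uniformly over cycles.

\step{8}{Conclusion}
The total length of the intervals $[s_0,s_1]$ tends to $0$, because $\se$ is negligible compared with the length of a cycle. Let $\widehat{\mathsf m}^\eps:=dt\,\delta_{(\widehat Y(t),u(t))}$. Since $\rho\leqslant\varsigma$ and $\mathrm{dist}(\cdot,\mathbb Z)\leqslant\frac12$, Step 7 gives
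\[
\limsup_{\eps\to0}\E^\QQ\,\mathrm d(\mathsf m^\eps,\widehat{\mathsf m}^\eps)\leqslant\limsup_{\eps\to0}\E^\QQ\int_0^T\mathrm{dist}\big(\Theta(t),\mathbb Z\big)\,dt\leqslant2T\varsigma.
\]
Next apply Lemma \ref{lm:equi} to $\widehat Y$ and the functions $y\mapsto\psi(y,\mathsf u(y))$, with $\psi\in\mathrm C(\T\times\U)$ and $\mathsf u$ in the range of $\Pi$. It shows that $\widehat{\mathsf m}^\eps\to dt\,\mathsf u_t$ in probability. Together with \eqref{eq:schedule}, this proves \eqref{eq:goal}, and hence (b).
\end{proof}

\begin{remark}
Steps 1 and 3 use only I and II. They place every limit point of $v^{\beta,\eps}(x)$ between $\vb_{\infty,\infty}(x)$ and $\vb_{\rm blind}(x)$. Under the additive decomposition of \cite{CCV}, the drift and the cost depend only on the marginals of $\nu$, so these two values coincide and nothing is lost by hiding the phase. In general, III cannot be omitted from (b). If $\mu_X=0$ and $\delta_\eps=1$, the constraint is void, but $Y(t)$ is uniform and independent of the observation, so the value is the blind one.
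\end{remark}

\begin{remark}
Suppose that $d=1$ and that the cost has the form $L_{\rm SF}(x,y)+L_{\rm SC}(x,u)$. For $p\neq0$, the periodic Lipschitz function $y\mapsto\min_u\{p\mu_X+L_{\rm SC}\}$ has derivative $p\,\partial_y\mu_X(x,y,u^*(y))$ almost everywhere, for any minimizer $u^*$. Integrating over $\T$ shows that a measurable minimizer has $\lambda=0$. For $p=0$, a constant minimizer has $\lambda=0$. Thus $\Hb_{\rm lock}=\Hb_{\rm full}$. Under the hypotheses of Theorem \ref{tm:hjb}, the limit in (b) is then the fully observed value. The first example below shows that this fails for $d=2$.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples concern a particle in the unit disc $\X\subset\R^2$, carrying a thruster whose orientation spins rapidly and cannot be seen. Let $\U=[-\frac\pi2,\frac\pi2]$ and
\[
dX=u\begin{bmatrix}\cos2\pi Y\\ \sin2\pi Y\end{bmatrix}dt+dW-X\,dl,\qquad dY=\frac1\se\big(dW_1+\kappa_\eps\,dB\big).
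\]
Here $g=u\cos2\pi y$, so I, II and III hold for all continuous costs. Since $\frac\pi2\int_\T|\cos2\pi y|\,dy=1$, the effective drift $b=\mu_X(x,\nu)$ ranges over the closed unit disc. The drift $b$ is produced by the action $u(y)=\frac\pi2\|b\|\,\mathrm{sign}(b_1\cos2\pi y+b_2\sin2\pi y)$. Blind controls have $b=0$, and the locking rate is
\[
\lambda=-2\pi b_2.
\]
Pushing downward gains precision, and pushing upward spends it. Replacing $W_1$ by $-W_1$ in the fast equation exchanges the two directions.

\subsection{Control Problem with a Forbidden Direction}

For a unit vector $q$, let $L(x)=\beta\langle q,x\rangle$ and $h(x)=\langle q,x\rangle$. It\^o's formula gives
\[
\overline J_x^\beta(\nu)=\langle q,x\rangle+\E^\QQ\int_0^\infty e^{-\beta t}\Lambda(t)\langle q,b(t)\rangle\,dt.
\]
Hence $\vb_{\rm blind}=\langle q,x\rangle$ and $\vb_{\infty,\infty}=\langle q,x\rangle-1/\beta$. If $q_2\geqslant0$, the optimal drift $b=-q$ has $\lambda\geqslant0$, so every $\vb_{r_0,r_1}$ equals the fully observed value.

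Now let $q=(0,-1)$ and $t^*=(r_0\wedge r_1)/2\pi$. The constraint implies $\int_0^tb_2\,ds\leqslant t\wedge t^*$, with equality for the admissible drift $b=(0,1)\mathbf 1_{\{t<t^*\}}$. Integrating by parts in the cost, we find
\[
\vb_{r_0,r_1}(x)=-x_2-\frac{1-e^{-\beta t^*}}\beta.
\]
Thus, with completely shared noise and unknown initial phase, the controller attains the fully observed value when it wants to move left, right or down. When it wants to move up, it does no better than a blind controller. Knowing the initial phase to within $e^{-r_0/\se}$ allows full upward thrust for a time $r_0/2\pi$.

\subsection{Control Problem in which Precision is Stored}

Let $w(x)=x_2^2/2$, $L=\beta w-\frac12+x_2^+$ and $h=x_2^2$. It\^o's formula now gives
\[
\overline J_x^\beta(\nu)=w(x)+\E^\QQ\int_0^\infty e^{-\beta t}\Lambda(t)\big(X_2^++X_2b_2\big)\,dt.
\]
If $r_1=0$, then $-1\leqslant b_2\leqslant0$. The integrand is non-negative, and it vanishes for $b_2=-\mathbf 1_{\{X_2>0\}}$. So $\vb_{0,0}=w$.

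If $r_0=0$ and $r_1=\infty$, take $b_1=0$ and
\[
b_2=-\mathbf 1_{\{X_2>0\}}+\mathbf 1_{\{X_2\leqslant0\}}(R\wedge1),\qquad R'=-2\pi b_2,\qquad R(0)=0.
\]
Then $R\geqslant0$, and $R$ is strictly positive once $X$ has visited the open upper half of the disc. We have $X_2^++X_2b_2=-X_2^-(R\wedge1)$. This is non-positive, and it is negative during any later visit to the open lower half. Such visits occur with positive probability, so
\[
\vb_{0,\infty}(x)<\vb_{0,0}(x)\qquad\text{for all }x\in\X.
\]
Even without initial information, the limit for $\kappa_\eps=0$ is therefore strictly smaller than the limit for $\kappa_\eps=\eps^\gamma$, for every $\gamma>1/4$.

\appendix
\section{Equidistribution of the Phase on Short Time Intervals}\label{app}

\begin{proof}[Proof of Lemma \ref{lm:equi}]
Subtracting the mean, we may assume that $\int_\T\psi(x,y,\theta)\,dy=0$. Call an interval $I=[j\eps^{3/4},(j+1)\eps^{3/4})\subset[0,T]$ a \emph{window}, and put
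\[
\eta'_\eps:=\max_I\ \sup_\theta\ \eps^{-3/4}\Big|\int_I\psi(X,\Gamma,\theta)\,dt\Big|.
\]
Any interval $[s,t]$ is a union of windows and at most two shorter pieces. So the required inequality holds with $\eta_\eps=\eta_\eps'+2\|\psi\|_\infty\eps^{1/4}$, and it remains to show that $\eta'_\eps\to0$ in probability.

The Fej\'er means of $\psi$ in $y$ converge uniformly. It is therefore enough to treat $\psi=\psi_0(x,\theta)\chi(y)$, where $\psi_0$ is continuous and $\chi(y)=e^{2\pi iky}$ with $k\neq0$. Set
\[
\omega(x):=2\pi ik\,\mu_Y(x)-2\pi^2k^2\big(\|\sigma_Y(x)\|^2+\kappa^2\big).
\]
By II, $|\omega|$ is bounded above and away from zero, uniformly in $\kappa\in[0,1]$. The process $\Gamma$ has no jump inside a window. It\^o's formula for $\eps\chi(\Gamma)$ gives
\[
\eps^{-3/4}\int_I\omega(X)\chi(\Gamma)\,dt=O(\eps^{1/4})+\eps^{-1/4}M_I.
\]
Here the bound on the first term is deterministic, and $M_I$ is a stochastic integral over $I$ with bounded integrand. By the Burkholder--Davis--Gundy inequality, $\E^\QQ|M_I|^8\leqslant C\eps^3$. There are at most $T\eps^{-3/4}$ windows, so
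\[
\E^\QQ\max_I\big|\eps^{-1/4}M_I\big|^8\leqslant CT\eps^{-3/4-2+3}=CT\eps^{1/4}\longrightarrow0.
\]
Finally, write $\psi=(\psi_0/\omega)\,\omega\chi$. The factor $\psi_0/\omega$ is bounded and uniformly continuous, uniformly in $\kappa$. The law of $X$ does not depend on $\eps$, so its largest oscillation on a window tends to $0$ in probability. Freezing this factor at the left endpoint of each window therefore makes a vanishing error, and $\eta_\eps'\to0$ follows.
\end{proof}

\end{document}
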